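# Resilient Dynamic Average Consensus through Untrusted Relays: The Exact Worst-Case Cost of Collecting the Trusted Average

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study dynamic average consensus (DAC) when the trusted agents need not be adjacent and up to $f\ge1$ of the other agents are Byzantine. The network is known, synchronous and undirected, arithmetic is exact, and algorithms are deterministic. Suppose that at least $k\ge 2f+1$ untrusted agents must be removed to disconnect the network. We show that a chosen trusted agent can recover every sample of the trusted average, after a fixed delay, while each link with an untrusted end carries on average at most $2/(k-2f)+\varepsilon$ scalars per step. One more scalar per link delivers the average to all non-adversarial agents. The constant $2/(k-2f)$ is optimal in the worst case over networks, among all algorithms whose attack-free messages depend continuously on the signals. Linear time-invariant relaying has a different threshold. Two scalars per such link suffice for the chosen agent at connectivity $4f+1$. At connectivity $4f$, even a bounded tracking error can require message sizes linear in the number of trusted agents.

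## I. INTRODUCTION

In *dynamic average consensus*, networked agents estimate the average of time-varying signals that they measure locally [1]. DAC algorithms scale well because intermediate agents combine what they receive. Messages therefore stay small as the number of signals grows.

Byzantine agents make such combining hard, since a falsified partial sum looks like a change in someone's measurement. Bhattacharyya and Kalaimani [2] avoid the difficulty by assuming that agents which cannot be compromised form a connected dominating set. Their ResDAC algorithm tracks the average of the trusted signals with scalar messages, no knowledge of the global topology, and any number of adversaries. The average, however, is computed entirely within the trusted backbone. This leaves open whether small messages suffice without the backbone, and how small they can be.

Earlier methods tolerate untrusted relays by recovering the individual values. This is done for static data by linear iterations on $(2f+1)$-connected graphs when adversaries send the same value to all neighbours [3], [4], and by certified propagation on strongly robust graphs [5]. For signals, individual recovery requires traffic that grows with the number of sources.

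The closest work on aggregation concerns corrupted *links*. Wei, Xu and Ge [6] determine the capacity for computing a sum over a directed acyclic network with link errors, and Zhou and Fu [7] treat further functions. Fischer and Parter [8] give general compilers whose overhead depends on the diameter or on a tree packing. A Byzantine *agent* controls all of its links at once, and linear codes are known to be suboptimal against such agents even for a single source [9]. Our contributions, for a known network with at most $f$ adversaries, are as follows.

- At the optimal connectivity $k\ge2f+1$, we give an algorithm with which all good agents recover the delayed trusted average exactly. On links with an untrusted end, collecting the average costs $2/(k-2f)+\varepsilon$ scalars per step on average, and distributing it costs one more. The total is at most $3+\varepsilon$ for every $f$ and every network size (Theorem 1).
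- We prove that the collection cost is optimal in the worst case. The bound covers nonlinear, interactive and time-varying algorithms, provided that their attack-free messages are continuous in the signals (Theorem 2).
- For linear time-invariant relaying, we show that $4f+1$ is the least connectivity guaranteeing that a trusted agent can track with message sizes independent of the network size (Theorem 3).
- For one adversary, we find the optimal collection cost of every 3-connected network in which trusted agents communicate only through relays of degree two (Theorem 4).

The algorithm combines several known tools: element-connectivity reduction [10], [11], hypergraph orientation [12], [13], algebraic network coding [14], list decoding with a short side message [15], [16], and dispute control [17], [18]. The key observation is that sums can be routed so that each untrusted agent has only two outgoing arcs, while each trusted agent keeps $k$ arc-disjoint paths to the collector. An adversary can then spoil only two symbols per step, whatever its degree.

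*Notations.* $|\mathcal S|$ is the cardinality of a set $\mathcal S$. For a vertex set $X$ of a multigraph, $\partial X$ is the set of edges with exactly one end in $X$. Signals are identified with formal power series in the unit delay $\delta$, and $\mathbb R(\delta)$ is the field of rational functions.

## II. PROBLEM FORMULATION

### A. System Model

The agents $\mathcal V=\{1,\dots,M\}$ communicate over a simple undirected graph $\Gamma$. A set $\mathcal V_T=\{1,\dots,m_T\}$ is *trusted*. Agent 1, which may be any trusted agent, is called the *hub*. The other $M-m_T$ agents are *untrusted*, and at most $f\ge1$ of them are Byzantine. Byzantine agents know everything, may collude, and may send different arbitrary messages to different neighbours. All remaining agents are *good*. Every agent knows $\Gamma$, $\mathcal V_T$ and $f$. A link is *trusted* if both its ends are trusted, and *exposed* otherwise.

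We use connectivity with trusted nodes as in [19].

**Definition 1.** $\kappa(\Gamma)$ is the least number of untrusted agents whose removal disconnects $\Gamma$, or $\infty$ if there is no such set.

**Assumption 1.** $\kappa(\Gamma)\ge k$ for an integer $k\ge 2f+1$.

The trusted agents form a connected dominating set exactly when $\kappa(\Gamma)=\infty$. Assumption 1 can hold with no trusted link at all. Our algorithm uses the following structure.

**Definition 2.** A *$(d,k)$-collection graph* is a directed multigraph on $\mathcal V$, with arcs running along links of $\Gamma$, such that:

- A1) each untrusted agent is the tail of at most $d$ arcs;
- A2) counting both directions, each exposed link supports at most $d$ arcs and each trusted link at most $dk$;
- A3) each trusted agent $j\neq1$ has $k$ arc-disjoint paths to the hub.

Our lower bounds use a special class of networks.

**Definition 3.** The *relay network* of a loopless multigraph $G$ on $\mathcal V_T$ is obtained by subdividing each edge with one untrusted agent, its *relay*.

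For a relay network, $\kappa$ equals the edge connectivity of $G$.

### B. Resilient Dynamic Average Consensus

At step $t=0,1,\dots$, each good agent $i$ measures $r_i(t)\in\mathbb R$ and receives the messages sent to it at step $t-1$. It then sends a finite list of real numbers to each neighbour and produces its outputs. Algorithms are deterministic and use exact arithmetic. Write
$$\Delta r_i(t)=r_i(t)-r_i(t-1),\qquad \bar r(t)=\frac1{m_T}\sum_{j\in\mathcal V_T}r_j(t).$$
As in [2], the references may be unbounded.

**Assumption 2.** For a constant $\theta>0$, $|\Delta r_i(t)-\Delta r_j(t)|\le\theta$ for all good $i,j$ and all $t\ge1$.

An execution is *admissible* if it has at most $f$ adversaries and satisfies Assumption 2.

**Definition 4.** Agent $i$ *tracks* if its output $x_i$ satisfies $\limsup_t|x_i(t)-\bar r(t-1)|<\infty$ in every admissible execution in which it is good. *Resilient DAC* is achieved if all agents track. Agent $i$ *tracks exactly with delay $L\ge 1$* if, in all those executions, it outputs $z_i(t)=\bar r(t-L)$ for every $t\ge L$.

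Exact tracking implies tracking. Indeed, put
$$x_i(t)=z_i(t)+r_i(t-1)-r_i(t-L).\tag{1}$$
Then $x_i(t)-\bar r(t-1)=\sum_{\ell=t-L+1}^{t-1}(\Delta r_i(\ell)-\Delta\bar r(\ell))$, so
$$|x_i(t)-\bar r(t-1)|\le\theta(L-1)\quad\text{for all }t\ge L.\tag{2}$$

**Definition 5.** The *load* of a link is at most $\lambda$ if there is a constant $c$ such that, in every admissible execution, good agents send at most $\lambda t+c$ scalars over it during the first $t$ steps. Both directions are counted.

Load is a time average, so bursts are allowed. Counting scalars is meaningful only if many numbers cannot be packed into the digits of one (compare [20]). We therefore consider two classes of algorithms.

**Definition 6.** An algorithm is *continuous* if, in attack-free executions, message lengths do not depend on the references and message entries depend on them continuously. An algorithm is *LTI* if each agent's messages are the outputs of a finite-dimensional linear time-invariant filter with zero initial state, driven by its reference and its received messages.

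Continuity places no restriction on behaviour under attack. In both classes, $x_i$ and $z_i$ may be arbitrary functions of what agent $i$ has observed.

## III. RESULTS

### A. Algorithm

The algorithm handles blocks of $P$ samples. A linear code gives the hub a finite list that contains the true sum. One short query identifies that sum, and the hub then distributes the average. Missing or malformed messages are read as zeros.

Short messages use a separate mechanism. For each $i\ne1$, fix $2f+1$ paths between $i$ and the hub such that no untrusted agent other than $i$ lies on two of them. Paths with no untrusted interior agent may be repeated. Such paths exist by Assumption 1 and the max-flow min-cut theorem. If $i$ is good, a scalar sent along all these paths is recovered by majority.

In an *exchange*, the hub sends one scalar to each agent in this way, or each agent sends one to the hub. An exchange takes at most $M$ steps and puts at most $(2f+1)M\le kM$ scalars on any link. Indices of agents, links and positions are encoded as integers.

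Given $\varepsilon\in(0,1]$, let $Q=\lceil4f(f+1)/\varepsilon\rceil$, and let $\tau$ be the least integer with
$$P:=(k-2f)\tau-kM\ \ge\ 20QkM/\varepsilon.\tag{3}$$
Lemma 1 below supplies a $(2,k)$-collection graph. Lemma 2 supplies the coding coefficients, a matrix $C$ and vectors $b_{a,\ell}$. For a set $F$ of untrusted agents, let $W_F$ be the span of the $b_{a,\ell}$ whose arc $a$ has its tail in $F$. For $v\in\mathbb R^P$, put $h_\alpha(v)=\sum_{\ell=1}^Pv_\ell\alpha^\ell$.

---

**Algorithm 1: Coded DAC**

For each $\beta=0,1,\dots$, start the following at step $(\beta+1)P$. Different blocks run independently. Let $\rho_j=(r_j(\beta P),\dots,r_j(\beta P+P-1))$ and $\sigma=\sum_{j=2}^{m_T}\rho_j$.

**Stage 1 (coding).** For $\tau$ steps, each arc carries one scalar. It is a fixed linear combination of the scalars that its tail has just received and, if the tail is a trusted agent $j\neq1$, of the entries of $\rho_j$. The hub applies a fixed linear map to all that it receives and obtains a vector $y$.

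**Stage 2 (selection).** The hub forms the list
$$\Lambda=\{v:\ y-Cv\in W_F\text{ for some }F\text{ with }|F|\le f\}.$$
It announces the least positive integer $\alpha$ for which $h_\alpha$ is injective on $\Lambda$. Each trusted $j\ne1$ returns $h_\alpha(\rho_j)$. This takes two exchanges. The hub selects the $v\in\Lambda$ with $h_\alpha(v)=\sum_{j=2}^{m_T}h_\alpha(\rho_j)$ and computes $(\rho_1+v)/m_T$.

**Stage 3 (distribution).** The hub splits this vector into $Q$ pieces of length at most $\lceil P/Q\rceil$. All agents set $H=\Gamma$. The pieces are handled in order, and the following *attempt* is repeated until the current piece is accepted. Reports and announcements use exchanges.

1. A fixed rule chooses a spanning tree of the hub's component in $H$. The piece is copied down the tree. On every other link of the component, the end with the lower index then sends its copy to the other end.
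2. An agent that sees a difference reports one non-tree link and one position at which it occurs. The hub ignores reports that do not name a position and a non-tree link on which the reporter was the receiver.
3. If no report remains, the hub announces acceptance. Otherwise it picks one report and announces its position. All agents return their entries at that position.
4. If all agents of the component return the true entry, the hub names the reported link. Otherwise it names a tree link whose parent returned the true entry and whose child did not.
5. The named link is deleted from $H$ and charged to both ends. An agent charged $f+1$ times loses all its links in $H$.

**Output.** With $L=3P$, agent $i$ outputs its accepted value for sample $t-L$ as $z_i(t)$, and computes $x_i(t)$ by (1).

---

### B. Results

We first state the two lemmas on which the algorithm rests. They are proved in the Appendix.

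**Lemma 1.** *If $\kappa(\Gamma)\ge k$, then a $(2,k)$-collection graph exists.*

Let $\xi_{a,\ell}$ be the scalar sent on arc $a$ at step $\ell$ of Stage 1, minus the scalar prescribed by what its tail received. It vanishes when the tail is good.

**Lemma 2.** *Take a $(d,k)$-collection graph and an integer $\tau\ge1$ with $P=(k-df)\tau-kM\ge1$. The coefficients of Stage 1 can be chosen so that*
$$y=C\sigma+\sum_{a,\ell}b_{a,\ell}\,\xi_{a,\ell},\tag{4}$$
*where $C$ and the $b_{a,\ell}$ are fixed and have the following property:*

- B1) *if $Cv$ lies in the span of at most $df\tau$ of the $b_{a,\ell}$, then $v=0$.*

We now state the main results.

**Theorem 1.** *Under Assumption 1, Algorithm 1 is continuous, has delay $L=O(kf^2M/\varepsilon^2)$, and satisfies the following.*

*(a) With Stages 1 and 2, the hub tracks exactly, and every exposed link has load at most $\dfrac{2}{k-2f}+\varepsilon$.*

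*(b) With all three stages, every agent tracks exactly, and (2) holds for all good agents in admissible executions. The load is at most $1+\dfrac2{k-2f}+\varepsilon$ on exposed links and $4f+3+\varepsilon$ on trusted links.*

*If instead $\kappa(\Gamma)\le2f$, no algorithm achieves resilient DAC.*

For $k\ge2$ and even $n\ge4$, let $G_{n,k}$ be the cycle $1,2,\dots,n$ with each edge replaced by a *bundle* of $\lfloor k/2\rfloor$ parallel edges. If $k$ is odd, add a *chord* between each pair of opposite vertices. Let $\Gamma_{n,k}$ be its relay network.

**Theorem 2.** *Let $k\ge2f+1$. Then $\kappa(\Gamma_{n,k})=k$. If a continuous algorithm on $\Gamma_{n,k}$ lets the hub track exactly, with any delay and with load at most $\lambda$ on every link, then*
$$\lambda\ge\frac{2(n-1)}{n(k-2f)+2f}.\tag{5}$$
*Letting $n\to\infty$, the constant $2/(k-2f)$ in Theorem 1(a) is optimal among continuous algorithms.*

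**Theorem 3.** *(a) Let $k\ge4f$. If an LTI algorithm on $\Gamma_{n,k}$ lets the hub track, with load at most $\lambda$ on every link, then*
$$\lambda\ge\frac{2(n-1)}{n(k-4f)+4f}.\tag{6}$$
*In particular, $\lambda\ge(n-1)/(2f)$ when $k=4f$.*

*(b) If $\kappa(\Gamma)\ge4f+1$, an LTI algorithm with stable relaying dynamics lets the hub track exactly. Its load is at most $2$ on exposed links and $8f+2$ on trusted links.*

The *strength* $s(G)$ of a multigraph is the minimum, over partitions of its vertices into $p\ge2$ parts, of the number of edges between parts divided by $p-1$.

**Theorem 4.** *Let $G$ be $(2f+1)$-edge-connected, with at least two vertices. On its relay network, for every $\varepsilon>0$, a continuous algorithm lets the hub track exactly with load at most $1/(s(G)-f)+\varepsilon$. The constant $1/(s(G)-f)$ is optimal among continuous algorithms if $f=1$, and for every $f$ if $G=G_{n,k}$.*

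**Remark 1.** For tracking by all agents, Theorems 1 and 2 leave a gap of one scalar. It comes from Stage 3, whose attack-free messages depend on the references only through $\bar r$. If such messages are not counted, $2/(k-2f)$ is the exact constant for all agents as well (see the end of Appendix C).

**Remark 2.** Theorem 2 concerns exact tracking. If only a bounded error is required, a time-varying algorithm can skip samples and trade error for load. Theorem 3(a) applies even to bounded error, which is the objective in [2].

All the lower bounds on load follow from one statement, also proved in the Appendix.

**Proposition 1.** *Consider the relay network of $G$. Let $O$ be a nonempty set of edges of $G$, let $J\subseteq\mathcal V_T\setminus\{1\}$, and let $\mathcal X$ be a family of subsets of $\mathcal V_T\setminus\{1\}$. Suppose that the indicator vectors of the sets $X\cap J$, $X\in\mathcal X$, span $\mathbb R^J$. An algorithm with load at most $\lambda$ on every link satisfies $\lambda\ge|J|/|O|$ in each of these cases:*

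*(a) it is continuous, the hub tracks exactly, and $|\partial X\setminus O|\le f$ for all $X\in\mathcal X$;*

*(b) it is LTI, the hub tracks, and $|\partial X\setminus O|\le2f$ for all $X\in\mathcal X$.*

**Proof of Theorem 1.**

*Selection.* By A1, each $W_F$ with $|F|\le f$ is spanned by at most $2f\tau$ of the $b_{a,\ell}$. By B1, each $F$ contributes at most one vector to $\Lambda$. Thus $\Lambda$ is finite, and it contains $\sigma$ by (4). Distinct polynomials agree at finitely many points, so $\alpha$ exists. The replies of trusted agents arrive correctly and add up to $h_\alpha(\sigma)$. Hence the hub selects $\sigma$.

*Distribution.* Announcements reach all good agents, so they hold the same $H$. Every named link has an adversarial end, for the following reasons.

- If a reported link has two good ends, their entries differ at the reported position. They cannot both return the true entry, so that link is not named.
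- If some agent returns a false entry, the tree path from the hub to it contains a link of the kind required in step 4. A good parent and a good child return equal entries, so this link has an adversarial end.

A good agent is therefore charged at most $f$ times, and no link between good agents is deleted. Each adversary is charged at most $f+1$ times, so at most $f(f+1)$ attempts fail in a block.

By Assumption 1, the good agents induce a connected subgraph of $H$. When a piece is accepted, any two adjacent good agents hold equal copies. On a tree link this holds by copying, and on any other link a difference would have been reported. So all good agents hold the hub's piece.

*Load.* There are at most $Q+f(f+1)\le(1+\varepsilon/4)Q$ attempts, each with at most four exchanges. Stage 3 therefore puts at most
$$(1+\varepsilon/4)\,Q\,(P/Q+1+4kM)\le(1+\varepsilon/4)P+10QkM$$
scalars on any link. Stage 2 adds at most $2kM$. By A2 and (3), Stage 1 adds at most
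$$2\tau\le\frac{2P}{k-2f}+2kM$$
on an exposed link. Since $k/(k-2f)\le2f+1$ and $4f+2\le Q$, it adds at most $2k\tau\le(4f+2)P+QkM$ on a trusted link.

In both cases the terms not proportional to $P$ total at most $14QkM\le0.7\varepsilon P$. At most $t/P$ blocks start in the first $t$ steps, which gives all the stated loads.

*Delay.* An attempt takes at most $5M$ steps. Processing a block takes at most $\tau+2M+10QM\le2P$ steps, because $\tau\le P+kM$. Block $\beta$ is thus finished by step $(\beta+3)P$, and $L=3P$ suffices. Minimality of $\tau$ gives $P<20QkM/\varepsilon+k$.

*Continuity.* Without an attack, B1 gives $\Lambda=\{\sigma\}$, so $\alpha=1$. No attempt fails. The schedule is then fixed, and each message is constant or linear in the references.

*Necessity.* We use Dolev's cut argument [21]. Let $F_0\cup F_1$ be a disconnecting set of untrusted agents, with $F_0,F_1$ disjoint and each of size at most $f$. Let $Y$ be the hub's component after its removal, and let $i$ lie in another component.

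In execution 0, all references vanish and $F_0$ is adversarial. In execution 1, the trusted agents of $Y$ have reference $\theta t$, all other references vanish, and $F_1$ is adversarial. In each execution, an adversary sends what it sends as a good agent in the other. This defines both executions by induction on time. The component of $i$ observes the same in both, while the averages differ by at least $\theta t/m_T$. So $i$ does not track. ∎

**Proof of Theorem 2.** Put $b=\lfloor k/2\rfloor$. Every vertex of $G_{n,k}$ has degree $k$. A cut whose sides are intervals of the cycle contains two bundles and, if $k$ is odd, at least one chord. Any other cut contains at least $4b\ge k$ edges. Hence $\kappa(\Gamma_{n,k})=k$.

For $1\le g\le b$, let $O_g$ consist of the bundle between 1 and 2, all chords, and $b-g$ edges from each other bundle. Then
$$|O_g|=b+(k-2b)\frac n2+(n-1)(b-g)=\frac{n(k-2g)}2+g.\tag{7}$$
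Let $J=\{2,\dots,n\}$ and $X_j=\{2,\dots,j\}$ for $j\in J$. The indicators of the $X_j$ span $\mathbb R^J$. The set $\partial X_j\setminus O_g$ consists of $g$ edges of the bundle following $j$. Proposition 1(a) with $g=f$ gives (5). ∎

**Proof of Theorem 3.** Part (a) follows from (7) with $g=2f$ and Proposition 1(b).

For (b), let $k=4f+1$ and take a $(2,k)$-collection graph. Let $w(t)$ list the scalars sent on its arcs at step $t$, and use
$$w(t)=Kw(t-1)+\sum_{j=2}^{m_T}B_ju_j(t)+\xi(t),\qquad y(t)=Ew(t),$$
with $u_j(t),y(t)\in\mathbb R^k$. The entry $K_{aa'}$ may be nonzero only if $a'$ enters the tail of $a$. The matrix $B_j$ writes only to arcs leaving $j$, and $E$ reads only arcs entering the hub. By A1, the attack $\xi$ is supported on at most $2f$ arcs. Put $\Phi=E(I-\delta K)^{-1}$.

The coefficients of the series $\det(\Phi B_j)$ are polynomials in the gains. If the gains simply forward the entries of $u_j$ along the paths in A3, this series is a power of $\delta$. So for each $j$, one of these polynomials is nonzero. Their product does not vanish identically on any open set. We may therefore fix gains with $\|K\|<1$ for which every $\Phi B_j$ is invertible over $\mathbb R(\delta)$.

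The $\mathbb R(\delta)$-span of at most $4f$ columns of $\Phi$ is a proper subspace, and so meets $\mathbb R^k$ in a proper real subspace. Choose $c\in\mathbb R^k$ outside these finitely many subspaces. Choose a nonzero polynomial $q(\delta)$ such that all the vectors $q(\Phi B_j)^{-1}c$ are polynomial, and set $u_j=q(\Phi B_j)^{-1}c\,r_j$. These filters have finite impulse response and $K$ is stable. With $\sigma=\sum_{j=2}^{m_T}r_j$,
$$y=qc\,\sigma+\Phi\xi.$$

Consider two admissible executions. Their attacks involve at most $4f$ columns of $\Phi$ in total. Some polynomial row vector $v$ annihilates these columns and has $vc\ne0$, so
$$v(y-y')=q\,(vc)\,(\sigma-\sigma').$$
Fix one such $v$ for each set of at most $4f$ columns, and let $\nu$ be the largest order of vanishing of $q\,(vc)$ at $\delta=0$. If $y$ and $y'$ agree through step $t-1$, then $\sigma$ and $\sigma'$ agree through step $t-1-\nu$. The hub's observations at step $t$ thus determine $\bar r(t-\nu-1)$. The loads follow from A2. ∎

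**Proof of Theorem 4.** A partition into $p$ parts has at least $(2f+1)p/2$ edges between parts, so $s(G)>f$. Write $s(G)=k'/d$ with positive integers $k',d$.

The Tutte–Nash-Williams theorem [22] states that a multigraph has $k'$ edge-disjoint spanning trees if and only if its strength is at least $k'$. Apply it to $G$ with every edge taken $d$ times. Directing the trees towards the hub, through the relays, gives a $(d,k')$-collection graph.

Run Stages 1 and 2 on this graph with $P=(k'-df)\tau-k'M$. Correctness and continuity follow from Lemma 2 as before. The load is at most $(d\tau+2(2f+1)M)/P$, which tends to $1/(s(G)-f)$ as $\tau\to\infty$.

For $G_{n,k}$, a partition into $p$ parts has at least $kp/2$ edges between parts, with equality for singletons. So $s(G_{n,k})=kn/(2(n-1))$, and $1/(s(G_{n,k})-f)$ equals the bound (5).

Now let $f=1$, and take a partition into $p$ parts that attains $s(G)$. Choose $p-1$ edges forming a tree on the parts, rooted at the hub's part. Let $O$ consist of the other edges between parts, so that $|O|=(s(G)-1)(p-1)$. Let $J$ contain one agent from each non-root part. For each tree edge, let $X$ be the union of the parts below it. Then $\partial X\setminus O$ is that single edge, and the indicators of the sets $X\cap J$ form a triangular basis of $\mathbb R^J$. Proposition 1(a) gives $\lambda\ge1/(s(G)-1)$. ∎

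## IV. NUMERICAL EXAMPLES

Let $f=1$ and consider the relay network of the complete graph on four trusted agents. Its edges split into the spanning paths 1–2–3–4 and 2–4–1–3. Summing a block along each path gives the hub two candidates, at least one of which is correct.

Suppose $\rho_2=(1,2)$, $\rho_3=(3,4)$ and $\rho_4=(5,6)$, and that a relay changes one candidate from $(9,12)$ to $(10,11)$. The hub announces $\alpha=2$, at which the candidates evaluate to 66 and 64. The replies are 10, 22 and 34, so it selects $(9,12)$. The load tends to 1 for long blocks. This is optimal by Theorem 4, since the strength is 2.

Next consider $\Gamma_{1000,4}$, again with $f=1$. Its optimal collection load is $999/1001$, and Algorithm 1 serves all agents with load at most $2+\varepsilon$. By (6), any LTI algorithm needs at least 500 scalars per step on some link just to keep the hub's error bounded. Adding the chords gives $\Gamma_{1000,5}$, where LTI tracking by the hub needs exactly two.

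## V. CONCLUSION

In a known network with at most $f$ Byzantine agents, resilient DAC with size-independent link load needs only connectivity $2f+1$, and no trusted backbone. At connectivity $k$, the worst-case load on exposed links for collecting the exact average is $2/(k-2f)$ among continuous algorithms. For LTI relaying, a size-independent collection load is guaranteed only from connectivity $4f+1$.

We have not determined the exact total load including distribution, or whether size-independent LTI relaying can serve all agents at once. Stage 2 examines $O(M^f)$ sets, and the effect of rounding errors is not analysed. These are natural topics for further work.

## APPENDIX

### A. Proof of Lemma 1

Step 1 is the reduction of [10], [11]. Step 2 is a case of the orientation results of [12], [13]. We include proofs of both. The lemma is trivial for $m_T=1$, so let $m_T\ge2$.

Replace each trusted link by $k$ paths of length two through new *virtual* vertices, regarded as untrusted. The resulting graph has the following property:

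(∗) No set of fewer than $k$ untrusted vertices separates two trusted vertices.

*Step 1: removing edges between untrusted vertices.* Let $pq$ be such an edge. We claim that deleting it or contracting it preserves (∗).

Suppose both fail. Deletion gives a vertex partition $(A,S,B)$ in which $S$ is untrusted, $|S|\le k-1$, and no edge other than $pq$ joins $A$ to $B$. A small separator after contraction must contain the contracted vertex. This gives a partition $(X,R,Y)$ in which $R$ is untrusted, $p,q\in R$, $|R|\le k$, and no edge joins $X$ to $Y$.

Each of $A,B,X,Y$ contains a trusted vertex, and no trusted vertex lies in $S\cup R$. After possibly swapping $X$ and $Y$, both $A\cap X$ and $B\cap Y$ therefore contain trusted vertices. Neither set contains $p$ or $q$. Their outside neighbours thus lie, respectively, in
$$(S\cap X)\cup(S\cap R)\cup(A\cap R)\quad\text{and}\quad(S\cap Y)\cup(S\cap R)\cup(B\cap R).$$
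By (∗), each of these sets has at least $k$ elements. Their sizes sum to $|S|+|R|\le2k-1$, a contradiction.

Repeating this operation gives a bipartite graph satisfying (∗). Discard isolated untrusted vertices, and let $\mathcal C$ be the set of remaining ones. Each $e\in\mathcal C$ represents a connected set $U_e$ of untrusted vertices, and these sets are disjoint. Let $T_e$ be the set of trusted neighbours of $e$. By (∗), for each nonempty proper $X\subset\mathcal V_T$, at least $k$ of the sets $T_e$ meet both $X$ and its complement.

*Step 2: choosing heads.* Take two copies of each $e\in\mathcal C$. We give each copy a *head* in $T_e$ so that:

(∗∗) For each nonempty $X\subseteq\mathcal V_T\setminus\{1\}$, at least $k$ copies have $T_e\cap X\ne\emptyset$ and head outside $X$.

Let $N(X)$ count the $e$ with $T_e\cap X\neq\emptyset$. This function is submodular, and $N(X)\ge k$ for nonempty $X$. Choose a coordinatewise maximal nonnegative integer vector $\mu$ such that
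$$\mu(X):=\sum_{j\in X}\mu_j\le2N(X)-k\quad\text{for all nonempty }X\subseteq\mathcal V_T.\tag{8}$$
By maximality, each agent lies in a set for which (8) is tight. By submodularity, the union of two intersecting tight sets is tight. So the maximal tight sets $X_1,\dots,X_p$ partition $\mathcal V_T$.

Suppose $p\ge2$. Write $N(X_i)=a_i+d_i$, where $a_i$ counts the $e$ with $T_e\subseteq X_i$. Then $d_i\ge k$, and
$$\mu(\mathcal V_T)=\sum_i(2a_i+2d_i-k)\ge\sum_i(2a_i+d_i)\ge2|\mathcal C|,$$
contrary to (8). Hence $p=1$ and $\mu(\mathcal V_T)=2|\mathcal C|-k$.

Give agent $j$ exactly $\mu_j$ seats, and give the hub $k$ more. A copy of $e$ may take any seat of an agent in $T_e$. By (8), the agents of a nonempty set $X$ have at most $2N(X)$ seats. Hall's theorem therefore matches all $2|\mathcal C|$ seats to distinct copies, and this uses every copy. Let the head of a copy be the owner of its seat. If $1\notin X$, exactly $\mu(X)$ of the $2N(X)$ copies meeting $X$ have their heads in $X$. So (8) gives (∗∗).

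*Step 3: constructing the arcs.* For each $e$, take a spanning tree of $U_e$ and attach each member of $T_e$ to it by one link. For each copy of $e$, direct this tree towards the head of the copy. Every vertex of $U_e$ gets one outgoing arc per copy, which gives A1.

Trees for different $e$ share no link, so each exposed link supports at most two arcs. A virtual vertex is never contracted, and each of its directed trees is a path of two arcs. Replace that path by one arc along the original trusted link. This gives at most $2k$ arcs per trusted link and proves A2.

Finally, let $Z\subseteq\mathcal V$ contain a trusted agent $j$ but not the hub. By (∗∗) with $X=Z\cap\mathcal V_T$, at least $k$ of the directed trees contain a path from $Z$ to its complement. So at least $k$ arcs leave $Z$, and Menger's theorem gives A3. ∎

### B. Proof of Lemma 2

Put $B=\tau-M$, so that $kB=P+df\tau$. First let each trusted $j\ne1$ use an arbitrary vector $u_j\in\mathbb R^{kB}$ in place of $\rho_j$, and let $y\in\mathbb R^{kB}$. By linearity,
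$$y=\sum_{j=2}^{m_T}A_ju_j+\sum_{a,\ell}b_{a,\ell}\,\xi_{a,\ell},$$
where the entries of the square matrices $A_j$ are polynomials in the coefficients.

Fix $j$. Its $k$ arc-disjoint paths may be taken simple, so each has fewer than $M$ arcs. Send $B$ entries of $u_j$ along each path in consecutive steps. They all arrive within $\tau$ steps, so some choice of coefficients gives $A_j=I$. Hence $\prod_j\det A_j$ is a nonzero polynomial. Fix coefficients at which it does not vanish.

There are finitely many spans of at most $df\tau$ of the $b_{a,\ell}$, and each has codimension at least $P$. For each span, the matrices $C\in\mathbb R^{kB\times P}$ that are not injective modulo it form a proper algebraic set. Choose $C$ outside all these sets. Then B1 holds, and setting $u_j=A_j^{-1}C\rho_j$ gives (4). ∎

### C. Proof of Proposition 1

Set all references outside $J$ to zero. For each edge of $G$, mark one of the two links of its relay. The *record* of the edge is the sequence of messages on the marked link, in both directions.

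*Splicing two executions.* Suppose the attack-free executions for references $r$ and $r'$ have equal records on $O$ during the first $t$ steps. Fix $X\in\mathcal X$ and put $F=\partial X\setminus O$. Consider the execution with references $r'$ on $X$ and $r$ elsewhere, in which only the relays of $F$ deviate. Each sends to its neighbour in $X$ what it sent under $r'$, and to its other neighbour what it sent under $r$.

Divide the remaining agents into two sides, starting from $X$ and $\mathcal V_T\setminus X$. Put each relay on the side to which its unmarked link leads. Every link between the sides is then the marked link of an edge in $O$. By induction on time, through step $t$ the side of $X$ observes what it observed under $r'$, and the other side observes what it observed under $r$. In particular, the hub cannot distinguish the spliced execution from the execution for $r$.

*(a)* Let $L$ be the delay and let $t\ge L$. Let $r_j(\ell)$ range over $(0,\theta/2)$ for $j\in J$ and $0\le\ell\le t-L$, and set later samples to zero. These references form an open cube of dimension $|J|(t-L+1)$. They satisfy Assumption 2, and so do their splices.

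Suppose two points $r,r'$ of the cube give equal records on $O$ during the first $t$ steps. For each $X\in\mathcal X$, the spliced execution is admissible because $|F|\le f$. The hub's outputs through step $t$ are correct both in it and under $r$. Therefore
$$\sum_{j\in X\cap J}r'_j(\ell)=\sum_{j\in X\cap J}r_j(\ell),\qquad0\le\ell\le t-L.$$
The spanning hypothesis gives $r=r'$.

The records on $O$ thus define a continuous injection of the cube into a Euclidean space of dimension at most $|O|(\lambda t+c)$. By invariance of domain,
$$|J|(t-L+1)\le|O|(\lambda t+c).$$
Dividing by $t$ and letting $t\to\infty$ proves (a).

*(b)* Without an attack, the records on $O$ equal $R(\delta)r$, where $R$ is a rational matrix with $|J|$ columns and at most $\lambda|O|$ rows. Suppose $\lambda|O|<|J|$. Then $Rp=0$ for some nonzero polynomial vector $p$. After dividing by a power of $1-\delta$, we may assume $p(1)\ne0$. Choose $X\in\mathcal X$ with $\sum_{j\in X\cap J}p_j(1)\ne0$.

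Let $r'$ be the result of applying $p(\delta)$ to the ramp $t\mapsto\eta t$, with $\eta>0$ so small that all increments of $r'$ are at most $\theta/2$ in absolute value. The records of $r'$ on $O$ vanish. Splice its execution with the zero execution, for all time. In the result, the references $r''$ equal $r'$ on $X$ and zero elsewhere, and the hub observes only zeros.

Split $F$ into sets $F_1,F_2$, each of size at most $f$. Write the messages of each deviating relay as the output of its prescribed filter plus an attack signal. Let $\xi_1,\xi_2$ collect these signals for $F_1,F_2$. The hub's observation $Y$ is linear in the references and attack signals, and $Y(r'',\xi_1+\xi_2)=0$. Hence
$$Y(r'',\xi_1)=Y(0,-\xi_2).$$
Both sides describe admissible executions, and the hub's outputs in them coincide. The trusted average is zero in the second and grows linearly in absolute value in the first. So the hub does not track, a contradiction. ∎

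To justify Remark 1, suppose that messages depending only on $\bar r$ in attack-free executions are not counted. In (a), replace those messages by the $t-L+1$ samples $\bar r(0),\dots,\bar r(t-L)$, which determine them. The map remains continuous and injective, so $\lambda\ge(|J|-1)/|O|$. On $\Gamma_{n,k}$ this still tends to $2/(k-2f)$.
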